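\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\tO{\widetilde O}
\def\fm{\mathfrak m}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Opt}{Opt}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Critical Window for Weak Recovery in Noiseless Gaussian\\ Phase Retrieval, via Randomly Initialized Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In real noiseless phase retrieval with $n$ Gaussian measurements in dimension $d$, weak recovery becomes possible at $n/d=1/2$. Randomly initialized approximate message passing (AMP) is known to achieve it at every fixed larger ratio. We determine what happens inside the transition. Let $n=d/2+w(5d)^{2/3}$ with $w\in\R$ fixed, and let the signal be uniform on the sphere. We prove that the largest expected squared correlation of any estimator is $(5d)^{-1/3}(\fm(w)+o(1))$, where $\fm$ is the derivative of the mean of the real deformed Tracy--Widom law. A linearized AMP iteration with orthogonalized iterates, started at random and run for $td^{1/3}$ steps, attains this constant as $d\to\infty$ and then $t\to\infty$. On this scale state evolution is replaced by a stochastic differential equation. The algorithmic results hold for every Gaussian single-index model in which the conditional second moment of the index given the response is not constant. The matching bound over all estimators is proved for noiseless phase retrieval. Its proof uses the same iteration to truncate a second moment, and then exchanges the measurements, one at a time, for samples from a spiked covariance model.
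\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

We study the recovery of a signal $\theta^\star\in\R^d$ of norm $\sqrt d$ from
\begin{align}\label{eq:model}
y_i=(x_i^\top\theta^\star)^2,\qquad x_i\overset{\rm iid}{\sim}\N(0,I_d/d),\qquad i=1,\dots,n.
\end{align}
Accuracy is measured by $\corr(\hat\theta,\theta^\star)=|\ip{\hat\theta}{\theta^\star}|/(\|\hat\theta\|\|\theta^\star\|)$. For $\theta^\star$ uniform on its sphere, let
\[
\Opt(n,d)=\sup_{\hat\theta}\ \E\corr^2(\hat\theta,\theta^\star),
\]
where the supremum is over all estimators, regardless of running time.

Mondelli and Montanari \cite{MM} located the weak recovery threshold at $n/d=1/2$. The quantity $\Opt$ tends to zero at every smaller ratio, and a spectral method keeps it away from zero at every larger one. Chen, Shen and Xu \cite{CSX} recently showed that the spectral step is unnecessary. For fixed $n/d>1/2$, Bayes-optimal AMP from a random start reaches constant correlation in $O(\log n)$ steps.

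These results keep the ratio a fixed distance from $1/2$. At the threshold the AMP iteration no longer amplifies the signal, so the noise of each step stays relevant throughout the run. The second moment of the likelihood ratio, which gives the impossibility result, is infinite there. This leads to the following question.
\begin{quote}
\emph{How wide is the weak recovery transition, what is the best accuracy inside it, and can an iteration started at random attain that accuracy?}
\end{quote}
We answer all three parts. Theorem~\ref{thm:main} is the precise version of the following statement.

\begin{theorem}[Informal]
In the model \eqref{eq:model}, fix $w\in\R$ and let $n=d/2+(w+o(1))(5d)^{2/3}$.
\begin{itemize}
\item (Optimal accuracy) $(5d)^{1/3}\Opt(n,d)\to\fm(w)$, where $\fm(w)\in(0,\infty)$ is defined in \eqref{eq:m} through the stochastic Airy operator.
\item (Trajectory) Run linearized AMP with orthogonalized iterates from a random start. On the time scale $d^{1/3}$, the rescaled overlap between the current iterate and the signal converges in law to the solution of
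\[
d\beta(s)=\Big(w-\int_0^s\beta^2\Big)\beta(s)\,ds+dB(s),\qquad \beta(0)=0 .
\]
\item (Optimality) An explicit linear combination of the first $td^{1/3}$ iterates attains $\fm(w)$ in the limit $d\to\infty$ followed by $t\to\infty$.
\end{itemize}
\end{theorem}

Thus the transition is spread over order $d^{2/3}$ measurements. Critical limits of this kind are known for the top eigenvalue of spiked matrices. The theorem concerns the Bayes-optimal estimator of a nonlinear model, whose posterior is a mixture over $2^n$ sign patterns. The proof has three ingredients.
\begin{itemize}
\item \emph{A recursion for the overlaps.} An exact coupling expresses the iteration through independent Gaussian vectors. From it we derive a scalar recursion that remains accurate for order $d^{1/3}$ steps, although it has no contraction.
\item \emph{A bound on the posterior overlap.} For every $\alpha>0$, two posterior samples have correlation at most $d^{-1/3+\alpha}$ with high probability. We show this by running the iteration on the orthogonal complement of the first sample. A second sample with larger correlation would leave a detectable trace in that run.
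\item \emph{An exchange of rows.} Given this bound, a measurement affects the optimal accuracy only through $\E(y-1)^2=2$ and $\E(y-1)^3=8$, up to a negligible error. A sample from a spiked covariance model with spike $4$, included with probability $1/8$, has the same two parameters. So phase retrieval is no easier than principal component analysis (PCA) with $n/8$ samples.
\end{itemize}

\noindent\textbf{Further related work.}
\begin{itemize}
\item \emph{Fixed sampling ratios.} Spectral methods for single-index models are analyzed in \cite{LL,MM}, and Bayes-optimal errors in \cite{BKMMZ}. Random initialization of AMP is treated in \cite{LFW,CSX}. For the spiked Wigner model, \cite{FJSW} compares AMP with polynomial estimators, also at criticality. The statements on optimal accuracy in these works have an additive $o(1)$ error, which hides the window studied here.
\item \emph{Critical spiked matrices and spin glasses.} The eigenvalue transition was found in \cite{BBP}. We use its real version, due to Bloemendal and Vir\'ag \cite{BV}, which builds on \cite{RRV}. Critical eigenvectors of the spiked Gaussian unitary ensemble are described in \cite{BW}. The overlap exponent $1/3$ is also that of the critical Sherrington--Kirkpatrick model. See \cite[Chapter 11]{Tal}, and the work of Du and Huang \cite{DH}, who compare that model with its spherical version. We are not aware of an earlier determination of the critical Bayes-optimal constant in a nonlinear single-index model.
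\item \emph{Techniques.} Our coupling is a form of Gaussian conditioning \cite{Bol14,Lu,CSX}. Truncated second moments for spiked models appear in \cite{BMVVX,PWBM}. The idea of conditioning a moment computation on a message passing run comes from \cite{Bol19,DS}. There the run has bounded length, whereas here it is polynomially long. The exchange of rows is Lindeberg's method \cite{Cha}, and it can be viewed as a third-order form of channel universality \cite{KXZ}.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} defines the algorithm and states the theorem. Section~\ref{sec:na} develops the overlap recursion. Section~\ref{sec:proof} states the remaining steps and deduces the theorem. The steps are proved in Appendices~\ref{app:na}--\ref{app:swap}.

\medskip
\noindent\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $C,c>0$ may change between lines and do not depend on $d$. We write $\tO(a)$ for a scalar or vector of norm at most $a(\log d)^C$. Convergence in law is denoted by $\Rightarrow$. Throughout, $d$ is large.

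\section{Main result}\label{sec:main}

\subsection{Orthogonalized AMP and its scaling limit}

Let $A\in\R^{n\times d}$ have rows $\sqrt d\,x_i^\top$. Put $\vt=\theta^\star/\sqrt d$ and $\eta=A\vt$. The algorithm is defined for any \emph{single-index model}, in which each $y_i$ is drawn independently from a fixed kernel given $\eta_i$. Let
\begin{align}\label{eq:D}
D_i=\E[\eta_i^2\mid y_i]-1,\qquad D=\diag(D_i),\qquad
\kappa=1+\frac{\E D_1^3}{\E D_1^2},\qquad \tau=\Big(\frac d{\kappa^2}\Big)^{1/3}.
\end{align}
We assume $\E D_1^2>0$. Then $\kappa=\E[D_1^2\eta_1^2]/\E D_1^2>0$. In phase retrieval, $D_i=y_i-1$, $\E D_1^2=2$ and $\kappa=5$.

Draw $u_1$ uniformly from the unit sphere of $\R^n$, independently of the data. For $k\ge1$, set
\begin{align}\label{eq:amp}
N_kv_k=Q_{k-1}^\perp A^\top u_k,\qquad z_k=P_k^\perp Av_k,\qquad
u_{k+1}=\frac{P_k^\perp Dz_k}{\|P_k^\perp Dz_k\|}.
\end{align}
Here $N_k\geq0$ makes $v_k$ a unit vector. The matrices $P_k$ and $Q_k$ project onto the spans of $u_1,\dots,u_k$ and of $v_1,\dots,v_k$, and $P^\perp=I-P$. If a vector to be normalized vanishes, take any unit vector orthogonal to the previous ones. The recursion \eqref{eq:amp} is the linearization of Bayes-optimal AMP at its uninformative fixed point, with the Onsager terms replaced by projections. When $D$ is a positive multiple of the identity, it is Golub--Kahan bidiagonalization \cite{GK}.

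Each step also produces the number
\[
O_k=N_k^2+\ip{z_k}{Dz_k}-d-\Tr D .
\]
After $T$ steps, let $\hat a$ be a unit vector in $\R^T$ that minimizes
\begin{align}\label{eq:form}
\frac d\kappa\sum_{k=0}^T(a_{k+1}-a_k)^2-\sum_{k=1}^TO_ka_k^2,\qquad a_0=a_{T+1}=0,
\end{align}
and output $\hat\theta_T=\sum_k\hat a_kv_k$. This last step is a tridiagonal eigenvalue problem.

Two limiting objects enter the theorem. The first is a diffusion. For independent standard Brownian motions $B_1,B_2$, let
\begin{align}\label{eq:sde}
d\beta=(w-M)\beta\,ds+dB_1,\qquad dM=\beta^2\,ds,\qquad V(s)=\frac{s^2}2-2M(s)+2B_2(s),
\end{align}
with $\beta(0)=M(0)=0$. There is no explosion, since $M\ge0$ bounds the drift of $\beta^2$ by $2|w|\beta^2+1$. Let $f_t$ minimize $\int_0^t(f'^2-2Vff')$ over $f\in H_0^1[0,t]$ with $\int f^2=1$. It is unique up to sign by Lemma~\ref{lem:ground}. Define
\[
\Xi_t=\Big(\int_0^tf_t(s)\beta(s)\,ds\Big)^2 .
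\]
The law of $\Xi_t$ depends only on $w$ and $t$.

The second object is the stochastic Airy operator $-\partial_x^2+x+2W'(x)$ on $\R_+$, where $W$ is a standard Brownian motion, with boundary condition $f'(0)=-wf(0)$. Its quadratic form is
\begin{align}\label{eq:airy}
\int_0^\infty(f'^2+xf^2)\,dx+2\int_0^\infty f^2\,dW-wf(0)^2 .
\end{align}
Almost surely its spectrum consists of simple eigenvalues $\Lambda_0(w)<\Lambda_1(w)<\cdots$ \cite{BV}. The law of $-\Lambda_0(w)$ is the real deformed Tracy--Widom law. With $\psi_w$ the normalized ground state, set
\begin{align}\label{eq:m}
\fm(w)=-\frac{d}{dw}\E\Lambda_0(w)=\E\,\psi_w(0)^2 .
\end{align}
The second equality follows from first-order perturbation of a simple eigenvalue and the concavity of $\Lambda_0$ in $w$. Integrability is shown in Appendix~\ref{app:pca}. The boundary condition forces $\psi_w(0)\ne0$, so $\fm(w)>0$.

\begin{theorem}\label{thm:main}
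Consider a Gaussian single-index model with $\E D_1^2>0$. Fix $w\in\R$ and let $d\to\infty$ with
\begin{align}\label{eq:window}
\frac nd\,\E D_1^2=1+\frac{2w+o(1)}\tau .
\end{align}
Fix $t>0$ and run \eqref{eq:amp} for $T=\lfloor t\tau\rfloor$ steps. Set $v_0=0$.
\begin{itemize}
\item \textnormal{\textbf{Diffusion limit.}} For every signal, in the uniform topology on $[0,t]$,
\begin{align}\label{eq:limit}
\Big(\sqrt{\frac d{\kappa\tau}}\,\ip{v_{\lfloor\tau s\rfloor}}{\vt},\ -\frac{\kappa\tau}d\sum_{k\le\tau s}O_k\Big)_{s\le t}\Rightarrow\big(\beta(s),V(s)\big)_{s\le t}.
\end{align}
\item \textnormal{\textbf{Accuracy.}} For every signal, $(\kappa d)^{1/3}\corr^2(\hat\theta_T,\theta^\star)\Rightarrow\Xi_t$. Moreover, $\E\,\Xi_t\to\fm(w)$ as $t\to\infty$.
\item \textnormal{\textbf{Optimality.}} In noiseless phase retrieval, where \eqref{eq:window} reads $n=d/2+(w+o(1))(5d)^{2/3}$,
\[
\lim_{d\to\infty}(5d)^{1/3}\Opt(n,d)=\fm(w).
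\]
\end{itemize}
\end{theorem}

Let $\mathsf C=\E[\vt\vt^\top\mid\text{data}]$ under the uniform prior. Given the data, a unit vector $v$ has expected squared correlation $\ip v{\mathsf Cv}$. Hence $\Opt(n,d)=\E\|\mathsf C\|$. The corollary below shows that $d^{2/3}$ is the width of the transition, and that the algorithm is nearly optimal conditionally on the data.

\begin{corollary}\label{cor}
Consider noiseless phase retrieval with the uniform prior. If $(n-d/2)/d^{2/3}\to-\infty$, then $d^{1/3}\Opt(n,d)\to0$. If $(n-d/2)/d^{2/3}\to+\infty$, then $d^{1/3}\Opt(n,d)\to\infty$. Under \eqref{eq:window},
\[
\lim_{t\to\infty}\limsup_{d\to\infty}\ d^{1/3}\,\E\Big|\|\mathsf C\|-\ip{\hat\theta_{\lfloor t\tau\rfloor}}{\mathsf C\hat\theta_{\lfloor t\tau\rfloor}}\Big|=0 .
\]
\end{corollary}

Two comments help to interpret \eqref{eq:sde}.
\begin{itemize}
\item \emph{Relation to state evolution.} Without noise, $\beta^2-2wM+M^2$ is conserved. For $w>0$, a trajectory leaving the origin then ends at $M=2w$. In phase retrieval this is a squared correlation $(2n/d-1)/5$. It agrees to first order with the fixed point of the state evolution in \cite{CSX}.
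\item \emph{The role of the last step.} One iterate has squared correlation of order $d^{-2/3}$, and the sign of its overlap changes at random times. The numbers $O_k$ are noisy observations of the squared overlaps. The minimization \eqref{eq:form} uses them to combine order $d^{1/3}$ iterates coherently.
\end{itemize}

\subsection{Further discussion}
The following questions remain open.
\begin{itemize}
\item (\emph{Other links}) We prove optimality only for noiseless phase retrieval. An extension needs a global condition on the link, since inefficient estimators may succeed at ratios below $1/\E D_1^2$.
\item (\emph{Other iterations}) We do not analyze the plain AMP recursion of \cite{CSX} in the window. Nor do we prove that order $d^{1/3}$ matrix--vector products are necessary for all algorithms.
\item (\emph{Other designs}) Both the coupling and the exchange of rows use Gaussian measurements.
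\end{itemize}

\section{Non-asymptotic analysis for single-index models}\label{sec:na}

We will apply \eqref{eq:amp} to three different planted matrices. In this section, therefore, let
\begin{align}\label{eq:planted}
A=\xi\vt^\top+G(I-\vt\vt^\top)\in\R^{m\times d},
\end{align}
where $G$ has independent standard Gaussian entries. The vector $\xi$, the unit vectors $\vt$ and $u_1$, and the diagonal matrix $D$ are deterministic. We assume $m\le Cd$ and $\|D\|+\|\xi\|_\infty=\tO(1)$.

\subsection{Coupling of the iteration and the data}

\begin{lemma}\label{lem:coupling}
Let $T+1<\min(m,d)$. On an extension of the probability space, there are independent variables $g_k\sim\N(0,I_m)$ and $\chi_k>0$, with $\chi_k^2$ chi-square on $d-k$ degrees of freedom, such that the following holds. Put $\zeta_0=\xi$, $\mu_0=0$ and
\[
b_k=\frac{\ip{\zeta_{k-1}}{u_k}}{\chi_k},\qquad \mu_k=\mu_{k-1}+b_k^2,\qquad \zeta_k=\zeta_{k-1}-b_kg_k .
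\]
Then, for $k\le T+1$, the pair $(\chi_k,g_k)$ is independent of the first $k-1$ steps and of $u_k$, and
\begin{align}\label{eq:exact}
\ip{v_k}\vt=\frac{b_k}{\sqrt{(1+\mu_{k-1})(1+\mu_k)}},\quad
N_k^2=\chi_k^2\frac{1+\mu_k}{1+\mu_{k-1}},\quad
z_k=\frac{\chi_k}{N_k}P_k^\perp\Big(g_k+\frac{b_k\zeta_{k-1}}{1+\mu_{k-1}}\Big).
\end{align}
If instead $A=G$, then the $N_k^2$ are independent chi-square variables on $d-k+1$ degrees of freedom.
\end{lemma}

\subsection{The overlap recursion}

Write $r_k=P_k^\perp\zeta_{k-1}$ and
\[
\Gamma_k=\frac{\ip{r_k}{Dr_k}}{1+\mu_{k-1}}-\Tr D .
\]
The first estimate is coarse but holds with very high probability. This is the form needed for the posterior.

\begin{lemma}\label{lem:step}
Let $d^{-1/3}\le\bar b\le d^{-1/7}$, $T\bar b=\tO(1)$ and $\log^2d\le S\le d\bar b^2$. Suppose that
\[
\Tr D^2=d+\tO(d\bar b),\qquad \ip\xi{D\xi}-\Tr D=d+\tO(d\bar b),\qquad |\ip\xi{u_1}|+|\ip{D\xi}{u_1}|=\tO(\sqrt d\,\bar b).
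\]
With probability at least $1-e^{-S}$, the following hold for all $k\le T$ such that $\max_{j\le k}|b_j|\le\bar b$:
\begin{gather}
b_{k+1}=\frac{\Gamma_kb_k+\ip{P_k^\perp Dr_k}{g_k}}{\sqrt{d\Tr D^2}}+\tO\big(\bar b\sqrt{S/d}+\bar b^3\big),\label{eq:step}\\
\|r_k-\xi\|+\|P_kD\xi\|=\tO(\sqrt{dT}\,\bar b),\qquad \Gamma_k=d+\tO(d\bar b),\label{eq:crude}\\
b_{k+1}-b_1=\tO\big(T\bar b^2+\sqrt{TS/d}\big).\label{eq:persist}
\end{gather}
\end{lemma}

For the diffusion limit we need the next term in $\Gamma_k$. It equals $-\kappa d\mu_{k-1}$ and produces the feedback in \eqref{eq:sde}.

\begin{proposition}\label{prop:diff}
Fix $\kappa,t>0$ and $w\in\R$. Let $\tau=(d/\kappa^2)^{1/3}$ and $\eps=(2w+o(1))/\tau$. Suppose that
\begin{equation}\label{eq:hyp}
\begin{gathered}
\Tr D^2=d(1+\eps)+\tO(\sqrt d),\qquad \Tr D^3=(\kappa-1)d+\tO(d^{2/3}),\\
\ip\xi{D^j\xi}=\Tr(D^j+D^{j+1})+\tO(\sqrt d)\quad(j=1,2),\qquad |\ip\xi{u_1}|+|\ip{D\xi}{u_1}|=\tO(1).
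\end{gathered}
\end{equation}
Then \eqref{eq:limit} holds.
\end{proposition}

These three results are proved in Appendix~\ref{app:na}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminary results}

For a unit vector $a\in\R^T$, let $f_a$ be the piecewise linear function with $f_a(k/\tau)=\sqrt\tau\,a_k$. Here $a_k=0$ for $k=0$ and for $k>T$. The following is a compact-interval version of an argument in \cite{RRV}.

\begin{lemma}\label{lem:ground}
Let $\tau\to\infty$ and $T=\lfloor t\tau\rfloor$. Let $V_\tau$ be step functions with jumps at $1/\tau,\dots,T/\tau$ that converge uniformly on $[0,t]$ to a continuous function $V$. Let $\gamma_\tau\to1$ uniformly. If $a$ minimizes
\[
\int\gamma_\tau f_a'^2+\int f_a^2\,dV_\tau
\]
over unit vectors, then $f_a$ converges uniformly, up to sign, to the minimizer of $\int(f'^2-2Vff')$ on the $L^2$ unit sphere of $H_0^1[0,t]$. This minimizer is unique up to sign.
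\end{lemma}

\begin{proof}
We have $\int f_a^2\,dV_\tau=-2\int V_\tau f_af_a'$, which is at most $C\|f_a'\|_{L^2}$ in absolute value. Discretizing smooth test functions shows that the upper limit of the minima is at most the continuum infimum. So the minimizers are bounded in $H^1$. Every subsequence has a further subsequence converging uniformly and weakly in $H^1$. By lower semicontinuity its limit is a continuum minimizer. For a minimizer $f$, the Euler--Lagrange equation is a linear first-order system in $(f,f'-Vf)$ with continuous coefficients. Its solutions with $f(0)=0$ form a line, which gives uniqueness.
\end{proof}

We also use the following published result. Our sign convention for $w$ is opposite to that of \cite{BV}.

\begin{theorem}[{\cite[Theorem 1.1]{BV}}]\label{thm:BV}
Let $A\in\R^{m\times d}$ have independent rows with law $\N(0,I+h\vt\vt^\top)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^\top A$. Put $\tau_*=(m^{-1/2}+d^{-1/2})^{-2/3}$. If $m,d\to\infty$ and $\tau_*(h\sqrt{m/d}-1)\to w\in\R$, then jointly for any fixed number of indices $j$,
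\[
\frac{\tau_*^2}{\sqrt{md}}\big(\lambda_j-(\sqrt m+\sqrt d)^2\big)\Rightarrow-\Lambda_{j-1}(w).
\]
\end{theorem}

\subsection{Analysis of the spiked covariance model}

Let $\Opt^{\rm PCA}(m,d)$ be the optimal expected squared correlation when $\vt$ is uniform and the data are $m$ independent samples from $\N(0,I+4\vt\vt^\top)$.

\begin{proposition}\label{prop:pca}
Let $\tau=(d/25)^{1/3}$ and $16m/d=1+(2w+o(1))/\tau$. Then $(5d)^{1/3}\Opt^{\rm PCA}(m,d)\to\fm(w)$. Moreover, $\liminf_{t\to\infty}\E\,\Xi_t\ge\fm(w)$.
\end{proposition}

In this model the optimal estimator is the top eigenvector of $A^\top A$, and \eqref{eq:amp} is the Lanczos method for computing it. This is the link between the diffusion and $\fm$. The proof is in Appendix~\ref{app:pca}.

\subsection{Analysis of the posterior overlap}

Given $y$, the phase retrieval data have the form \eqref{eq:planted} with $\xi=\eta$, where the $\eta_i=\pm\sqrt{y_i}$ have independent uniform signs. More generally, let row $i$ carry an observed \emph{label} $\nu_i$, which is a symmetric law on $\R$. Draw $\eta_i\sim\nu_i$ independently, and put $D_i=\int x^2\,d\nu_i-1$. We use two types of random rows.
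\begin{itemize}
\item \emph{Type I.} Draw $y\sim\chi_1^2$, conditioned on $\sqrt y\le\log d-1$. The label is the uniform law on $\pm[\sqrt y,\sqrt y+\iota]$. Here $\iota>0$ is any sufficiently small number, depending on $d$.
\item \emph{Type II.} With probability $1/8$, the label is $\N(0,5)$ conditioned on $[-\log d,\log d]$. Otherwise the row is absent, and we set $D_i=0$.
\end{itemize}
Both types satisfy
\begin{align}\label{eq:match}
\E D_i^2=2+O(d^{-10}),\qquad \E D_i^3=8+O(d^{-10}).
\end{align}
A \emph{hybrid model} has a uniform signal and $n=d/2+O(d^{2/3})$ independently labelled rows, each of a prescribed type. For two unit vectors $\vt,\vt'$, write
\[
R=\ip\vt{\vt'},\qquad \ell(R)=-\tfrac12\log(1-R^2).
\]

\begin{proposition}\label{prop:overlap}
Fix $0<\alpha\le1/100$ and put $R_0=d^{-1/3+\alpha}$. For large $d$, in every hybrid model, the posterior of $\vt$ is a sum $\Pi_{\rm g}+\Pi_{\rm b}$ of two nonnegative measures with the following properties. The expected mass of $\Pi_{\rm b}$ is at most $d^{-9}$, and
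\begin{align}\label{eq:overlap}
\E\iint_{|R|>R_0}e^{\ell(R)}\,\Pi_{\rm g}(d\vt)\,\Pi_{\rm g}(d\vt')\le\exp(-d^\alpha).
\end{align}
\end{proposition}

Here is the reason for the exponent. A second moment computation, conditioned on the labels, gives overlap $R$ a weight of about $\exp(Cd^{2/3}R^2-cdR^4)$. This excludes only $|R|\gg d^{-1/6}$. Now run \eqref{eq:amp} on $\vt^\perp$, started from $DA\vt$. If $\vt$ is the signal, the run sees pure noise. If a second vector at overlap $R$ also fits the data, then Lemma~\ref{lem:step} keeps $b_k$ of order $|R|$ for $T\ll1/|R|$ steps, which inflates every $N_k$. Requiring typical values of $N_k$ therefore costs a factor $\exp(-cdTR^4)$. This wins once $|R|\gg d^{-1/3}$. The proof is in Appendix~\ref{app:overlap}.

\subsection{Exchanging the rows}

\begin{proposition}\label{prop:swap}
Let $n=d/2+O(d^{2/3})$, and let $m$ be binomial with parameters $(n,1/8)$. In noiseless phase retrieval,
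\[
\Opt(n,d)\le(1+o(1))\,\E\Opt^{\rm PCA}(m,d)+o(d^{-1/3}).
\]
\end{proposition}

We expand the effect of one row in powers of the posterior overlap. The terms of order two and three agree for the two types by \eqref{eq:match}. The remainder has order $R_0^4$, up to a small power of $d$, and is negligible even after $n$ exchanges. The proof is in Appendix~\ref{app:swap}.

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $(\eta,y,u_1)$. Then $A$ has the form \eqref{eq:planted} with $\xi=\eta$. Jensen's inequality gives $\E e^{(D_1+1)/4}\le\E e^{\eta_1^2/4}<\infty$, and $D_1\ge-1$. So $\|D\|+\|\eta\|_\infty=\tO(1)$ with probability tending to one. Also $\E[D_1^j\eta_1^2]=\E[D_1^j+D_1^{j+1}]$. By Chebyshev's inequality, \eqref{eq:hyp} holds with probability tending to one. Proposition~\ref{prop:diff} gives \eqref{eq:limit}.

Let $(\beta_\tau,V_\tau)$ be the pair on the left of \eqref{eq:limit}. Multiplying \eqref{eq:form} by $\kappa\tau^2/d=(\kappa d)^{-1/3}$ turns it into $\int f_a'^2+\int f_a^2\,dV_\tau$. Furthermore,
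\begin{align}\label{eq:riemann}
(\kappa d)^{1/6}\Big\langle\sum_ka_kv_k,\vt\Big\rangle=\frac1\tau\sum_{k\le T}f_a(k/\tau)\,\beta_\tau(k/\tau).
\end{align}
Skorokhod's representation and Lemma~\ref{lem:ground} now give $(\kappa d)^{1/3}\corr^2(\hat\theta_T,\theta^\star)\Rightarrow\Xi_t$.

Next consider phase retrieval. The binomial variable in Proposition~\ref{prop:swap} is within $\sqrt d\log d$ of $n/8$, except with probability $O(d^{-10})$. Every sequence of values in this range satisfies the hypothesis of Proposition~\ref{prop:pca}. Together with Fatou's lemma, this yields
\[
\E\,\Xi_t\le\liminf_d\,(5d)^{1/3}\Opt(n,d)\le\limsup_d\,(5d)^{1/3}\Opt(n,d)\le\fm(w).
\]
Let $t\to\infty$ and use the second assertion of Proposition~\ref{prop:pca}. This proves both remaining claims, since the law of $\Xi_t$ does not depend on the link.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $-\E\Lambda_0(w)$ is convex and nondecreasing. Testing \eqref{eq:airy} on a fixed function with $f(0)=0$ shows that it is bounded below. Hence $\fm(w)\to0$ as $w\to-\infty$. For $w>0$, the test function $\sqrt{2w}\,e^{-wx}$ gives $-\E\Lambda_0(w)\ge w^2-1/(2w)$. Hence $\fm(w)\to\infty$ as $w\to\infty$. The first two claims follow because $\Opt(n,d)$ is nondecreasing in $n$. The expectation in the last claim equals $\Opt(n,d)-\E\corr^2(\hat\theta_T,\theta^\star)$, so that claim follows from the theorem and Fatou's lemma.
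\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:na}}\label{app:na}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $E_k$ be the orthogonal complement of $\{\vt,v_1,\dots,v_k\}$, and put $\vt_k=\sqrt{1+\mu_k}\,Q_k^\perp\vt$. We prove two statements by induction, together with \eqref{eq:exact}.
\begin{enumerate}
\item The vector $\vt_k$ has norm one, and $A\vt_k=P_k^\perp\zeta_k/\sqrt{1+\mu_k}$.
\item Given the first $k$ steps, $A$ restricted to $E_k$ is a standard Gaussian map into the range of $P_k^\perp$.
\end{enumerate}
Both hold for $k=0$. Assume them for $k-1$. The projection of $A^\top u_k$ on $E_{k-1}$ is a standard Gaussian vector in dimension $d-k$. Write it as $\chi_ke$ with $\|e\|=1$. Then $Ae=\chi_ku_k+P_k^\perp g_k$, where we complete $g_k$ by independent Gaussian coordinates in the range of $P_k$. The remaining block is independent of this row and column. This is statement 2, because $E_k=E_{k-1}\cap e^\perp$ by the next display.

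Put $a=b_k/\sqrt{1+\mu_{k-1}}$, so that $1+a^2=(1+\mu_k)/(1+\mu_{k-1})$. Statement 1 gives
$A\vt_{k-1}=\chi_ka\,u_k+P_k^\perp\zeta_{k-1}/\sqrt{1+\mu_{k-1}}$. Hence
\[
N_k=\chi_k\sqrt{1+a^2},\qquad v_k=\frac{a\vt_{k-1}+e}{\sqrt{1+a^2}},\qquad \vt_k=\frac{\vt_{k-1}-ae}{\sqrt{1+a^2}} .
\]
Applying $A$ to the last two vectors, and taking the inner product of $v_k$ with $\vt$, gives statement 1 and \eqref{eq:exact}. For $A=G$, use the same argument without the direction $\vt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\tilde b_k=b_k/(1+\mu_{k-1})$, $g_k'=P_k^\perp g_k$ and $s_k=\sum_{j<k}b_jg_j$. By \eqref{eq:exact},
\begin{align}\label{eq:u}
u_{k+1}=h_k^{-1}P_k^\perp D(g_k'+\tilde b_kr_k),
\end{align}
where $h_k$ is the normalizing constant. Since $P_k^\perp\zeta_k=r_k-b_kg_k'$,
\begin{align}\label{eq:bexact}
\chi_{k+1}h_kb_{k+1}=(1-b_k\tilde b_k)\ip{P_k^\perp Dr_k}{g_k}+\tilde b_k\ip{r_k}{Dr_k}-b_k\ip{g_k'}{Dg_k'} .
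\end{align}

Let a vector $a$ and a symmetric matrix $H$ be determined before $g_k$ is drawn. Then
\begin{align}\label{eq:conc}
|\ip a{g_k}|\le C\sqrt S\|a\|,\qquad |\ip{g_k}{Hg_k}-\Tr H|\le C\big(\sqrt S\|H\|_F+S\|H\|\big),
\end{align}
except with probability $e^{-2S}$. We use polynomially many such bounds. We also use $\chi_k^2=d+O(\sqrt{dS})$ and $\|[g_1,\dots,g_T]\|\le C\sqrt d$. Since $T=\tO(d^{1/3})$ and $S\geq\log^2 d$, all of these hold outside an event of probability $e^{-S}/2$.

Suppose $\max_{j\le k}|b_j|\le\bar b$. Then $\mu_k\le T\bar b^2=\tO(\bar b)$, $\|s_k\|\le C\sqrt{dT}\,\bar b$ and $\|r_k\|=\tO(\sqrt d)$. The projection $P_k$ has rank at most $T$, so \eqref{eq:conc} gives
\begin{align}\label{eq:h}
\ip{g_k'}{Dg_k'}=\Tr D+\tO(\sqrt{dS}),\qquad h_k^2=\Tr D^2+\tO(\sqrt{dS}+d\bar b^2).
\end{align}
Each term on the right of \eqref{eq:bexact} is $\tO(d\bar b)$. Substituting \eqref{eq:h} proves \eqref{eq:step}.

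Let $x\in\{\xi,D\xi\}$. For $j\le k$, \eqref{eq:u} gives
\begin{align}\label{eq:xu}
h_j\ip x{u_{j+1}}=\ip{P_j^\perp DP_j^\perp x}{g_j}+\tilde b_j\ip{P_j^\perp x}{Dr_j}=\tO(d\bar b).
\end{align}
With the hypothesis on $u_1$, this shows $\|P_kx\|=\tO(\sqrt{dT}\,\bar b)$. Since $\xi-r_k=s_k+P_k(\xi-s_k)$, the first part of \eqref{eq:crude} follows. In addition,
\[
|\ip{D\xi}{\xi-r_k}|\le\sum_{j<k}|b_j||\ip{D\xi}{g_j}|+\|P_kD\xi\|\,\|P_k(\xi-s_k)\|=\tO(dT\bar b^2).
\]
Thus $\ip{r_k}{Dr_k}=\ip\xi{D\xi}+\tO(dT\bar b^2)$, which gives the second part of \eqref{eq:crude}.

It follows that $b_{k+1}-b_k$ is $\tO(\bar b^2)$ plus a conditionally Gaussian martingale difference of variance $\tO(1/d)$. Stop this martingale when the variance bound first fails. The exponential maximal inequality bounds it by $\tO(\sqrt{TS/d})$, except with probability $e^{-2S}$. This proves \eqref{eq:persist}.
\end{proof}

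\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Apply Lemma~\ref{lem:step} with $\bar b=d^{-1/3}\log d$, $S=\log^2d$ and $T=\lfloor t\tau\rfloor$. We keep the notation of its proof and use \eqref{eq:conc} freely. Until the last step, assume $\max_{j\le k}|b_j|\le\bar b$. Then $\sum_{j\le k}|b_j|=\tO(1)$, and the norms in \eqref{eq:crude} are $\tO(d^{1/3})$. With $b_0=0$, equations \eqref{eq:step} and \eqref{eq:crude} give $b_j-b_{j-1}=\tO(d^{-1/2})$ for $j\le k$.

\medskip\noindent\textbf{The query directions.} We claim that, for $j\le k$,
\begin{align}\label{eq:coords}
\ip{\zeta_{k-1}}{u_j}=\sqrt d\,b_{j-1}+\tO(1),\quad
\ip{D\xi}{u_j}=\kappa\sqrt d\,b_{j-1}+\tO(1),\quad
\sqrt d\,u_{j+1}=Dg_j+\tO(d^{1/6}).
\end{align}
The first follows from $\ip{\zeta_{k-1}}{u_j}=\chi_jb_j-\sum_{i=j}^{k-1}b_i\ip{g_i}{u_j}$. The second follows from \eqref{eq:xu}, because
\[
\ip{P_j^\perp D\xi}{Dr_j}=\ip\xi{D^2\xi}+\tO(d^{5/6})=\kappa d+\tO(d^{5/6}).
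\]
For the third, use \eqref{eq:u}. The vectors $P_jg_j$, $P_jDg_j$ and $b_jr_j$ are $\tO(d^{1/6})$, and $h_j=\sqrt d+\tO(d^{1/6})$.

\medskip\noindent\textbf{The multiplier.} Let $p=P_k\zeta_{k-1}$ and $\mu=\mu_{k-1}$, so that $r_k=\xi-s_k-p$. Summing \eqref{eq:coords} over $j$ gives
\[
p=Ds_k+\tO(d^{1/6}),\qquad \ip{D\xi}p=\kappa d\mu+\tO(\sqrt d).
\]
By \eqref{eq:conc}, $\ip{D\xi}{s_k}=\tO(\sqrt d)$. For $H=D(I+D)^2$, the same bounds give $\ip{s_k}{Hs_k}=\mu\Tr H+\tO(\sqrt d)$. Also $\|s_k\|=\tO(d^{1/3})$ and $\Tr H=\Tr D+(\kappa+1)d+\tO(d^{2/3})$. Therefore
\begin{align*}
\ip{r_k}{Dr_k}&=\ip\xi{D\xi}-2\kappa d\mu+\mu\Tr H+\tO(\sqrt d)\\
&=(1+\mu)(\Tr D+d)+d\eps-\kappa d\mu+\tO(\sqrt d).
\end{align*}
So $\Gamma_k=d(1+\eps-\kappa\mu)+\tO(\sqrt d)$, and \eqref{eq:step} becomes
\begin{align}\label{eq:rec}
b_{k+1}=\Big(1+\frac\eps2-\kappa\mu_{k-1}\Big)b_k+\frac{\ip{D\xi}{g_k}}d+\varrho_k+\tO(d^{-5/6}).
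\end{align}
By \eqref{eq:crude}, $\varrho_k$ is a conditionally Gaussian martingale difference with standard deviation $\tO(d^{-2/3})$. The last two terms of \eqref{eq:rec} thus have partial sums $\tO(d^{-1/2})$ with probability tending to one.

\medskip\noindent\textbf{The observations.} By \eqref{eq:exact} and the estimates above,
\[
N_k^2=\chi_k^2+db_k^2+\tO(1),\qquad \ip{z_k}{Dz_k}=\ip{g_k'}{Dg_k'}+db_k^2+\tO(d^{1/6}).
\]
In the second identity, the factor $\chi_k^2/N_k^2=1-b_k^2+\tO(1/d)$ cancels the term $b_k^2\Tr D$. The matrix $P_k^\perp DP_k^\perp-D$ has Frobenius norm $\tO(d^{1/6})$. By \eqref{eq:coords}, its trace is $-\sum_{j\le k}\ip{u_j}{Du_j}=-(\kappa-1)k+\tO(1)$. Hence
\begin{align}\label{eq:obs}
O_k=2db_k^2-\kappa k+Y_k+\tO(d^{1/6}),\qquad Y_k=\chi_k^2-(d-k)+\ip{g_k}{Dg_k}-\Tr D .
\end{align}

\medskip\noindent\textbf{The limit.} The pairs $(\ip{D\xi}{g_k},Y_k)$ are independent and centered. Their two components are uncorrelated, with variances $(\kappa+o(1))d$ and $(4+o(1))d$ and fourth moments $\tO(d^2)$. By the functional central limit theorem, their partial sums up to $\tau s$, multiplied by $(\kappa\tau d)^{-1/2}$ and $-\kappa\tau/d$ respectively, converge to $(B_1,2B_2)$.

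Put $\beta_k=\sqrt{d/(\kappa\tau)}\,b_k$ and $M_k=\kappa\tau\mu_k$. Since $\kappa^2\tau^3=d$, we have $M_k=\tau^{-1}\sum_{j\le k}\beta_j^2$. Equation \eqref{eq:rec} is then an Euler scheme for \eqref{eq:sde} with step $1/\tau$, with $w$ replaced by $w+o(1)$ and with accumulated error $\tO(d^{-1/6})$. The drift is locally Lipschitz and the limit does not explode. Skorokhod's representation and Gronwall's inequality give uniform convergence to $(\beta,M)$ on $[0,t]$. In particular, the restriction $|b_j|\le\bar b$ holds throughout with probability tending to one. Summing \eqref{eq:obs} gives the joint convergence to $V$. Finally, $\ip{v_k}\vt=(1+o(1))b_k$ uniformly, by \eqref{eq:exact}.
\end{proof}

\section{Proofs for the spiked covariance model}\label{app:pca}

\begin{proof}[Proof of Proposition~\ref{prop:pca}]
The posterior has density proportional to $\exp(\frac25\|A\vt\|^2)$ on the sphere. So $\mathsf C$ is diagonal in an eigenbasis of $A^\top A$. Exchanging two coordinates shows that its diagonal entries are ordered as the eigenvalues are. The top eigenvector $\hat v$ is therefore optimal, and
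\[
\Opt^{\rm PCA}(m,d)=\E\|\mathsf C\|=\E\ip{\hat v}\vt^2 .
\]
Put $\lambda_*=(\sqrt m+\sqrt d)^2$. Note that $\tau_*/\tau\to1$ in Theorem~\ref{thm:BV}.

\medskip\noindent\textbf{Step 1: moments of the top eigenvalue.} For a spike $h=4+O(1/\tau)$, we show that $d^{-1/3}(\lambda_1-\lambda_*)$ is bounded in $L^2$. The method is that of \cite{LR}. Bidiagonalization starting from $\vt$ gives
\[
\lambda_1=\max_{a\in\R_+^m,\ \|a\|=1}\Big\{p_1^2a_1^2+\sum_{k=1}^m(q_ka_k+p_{k+1}a_{k+1})^2\Big\},\qquad a_{m+1}=0 .
\]
The entries are independent, with $p_1^2\sim(1+h)\chi^2_m$, $p_k^2\sim\chi^2_{m-k+1}$ for $k\geq2$, and $q_k^2\sim\chi^2_{d-k}$.

For a lower bound, take $a_k$ proportional to $\sin(\pi k/\lfloor\tau\rfloor)$ for $k\le\tau$, and zero afterwards. The expression in braces has mean at least $\lambda_*-Cd^{1/3}$ and variance $O(d^{2/3})$.

For an upper bound, use $2q_kp_{k+1}\le\sqrt{m/d}\,q_k^2+\sqrt{d/m}\,p_{k+1}^2$. The resulting expression is linear in the chi-square variables. Its mean is at most
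\[
\lambda_*+(hm-\sqrt{md})a_1^2-\sqrt{md}\sum_k(a_{k+1}-a_k)^2-\sum_kka_k^2 ,
\]
and $hm-\sqrt{md}=O(d^{2/3})$. Its centered part consists of a bounded number of sums $\sum_ke_ka_ka_{k'}$ with $|k-k'|\le1$. In each sum the $e_k$ are independent and centered, with $\E e_k^8\le Cd^4$.

Split the indices into blocks $I_0,I_1,\dots$ of length $\lfloor\tau\rfloor$, extending $a$ by zero. Let $d^{2/3}\Theta_j$ be the largest absolute partial sum within $I_j$ of any of these sequences. Doob's inequality gives $\E\Theta_j^8\le C$. Let $\|\cdot\|_j$ be the Euclidean norm on $I_j$ and its neighboring indices, and let $\nabla a$ be the sequence of increments. Summation by parts bounds the contribution of $I_j$ by
\[
Cd^{2/3}\Theta_j\big(\tau^{-1}\|a\|_j^2+\|a\|_j\|\nabla a\|_j\big).
\]
The boundary term obeys the same bound with $j=0$ and $\Theta_0$ replaced by a constant. Absorbing the gradient factors by Young's inequality, we obtain
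\[
\lambda_1-\lambda_*\le Cd^{1/3}\Big(1+\sup_j(\Theta_j^2-cj)_+\Big).
\]
The supremum is bounded in $L^2$, because $\E(\Theta_j^2-cj)_+^2\le C(1+j)^{-2}$.

\medskip\noindent\textbf{Step 2: the optimal accuracy.} Realize the model with spike $h$ as $G(I+h\vt\vt^\top)^{1/2}$. Then $\lambda_1(h)$ is the top eigenvalue of $GG^\top+h(G\vt)(G\vt)^\top$. It is convex and nondecreasing in $h$, with derivative $\lambda_1\ip{\hat v}\vt^2/(1+h)$. Define
\[
F_d(x)=\frac{\tau_*^2}{\sqrt{md}}\Big(\lambda_1\big(4+4(x-w)/\tau\big)-\lambda_*\Big).
\]
Theorem~\ref{thm:BV} and Step 1 show that $\Lambda_0(x)$ is integrable and that $\E F_d(x)\to-\E\Lambda_0(x)$ for every $x$. By convexity, $\E F_d'(w)\to\fm(w)$. Moreover $0\le F_d'(w)\le F_d(w+1)-F_d(w)$, so $F_d'(w)$ is bounded in $L^2$.

By Step 1, $\lambda_1(4)=(25/16+o(1))d$ outside an event of probability $O(1/d)$. Outside that event,
\[
F_d'(w)=(1+o(1))(5d)^{1/3}\ip{\hat v}\vt^2 .
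\]
So $(5d)^{1/3}\ip{\hat v}\vt^2$ is uniformly integrable and its mean tends to $\fm(w)$. This proves the first assertion.

\medskip\noindent\textbf{Step 3: the Lanczos approximation has limit $\Xi_t$.} Run \eqref{eq:amp} with $D=4I$ and a random $u_1$. Here $\xi\sim\N(0,5I_m)$, so \eqref{eq:hyp} holds with $\kappa=5$, with probability tending to one. With $Z_k=\|z_k\|$, we have $Av_k=N_ku_k+Z_ku_{k+1}$. Put $Z_0=\sqrt m$. For $a\in\R^T$ and $a_0=a_{T+1}=0$,
\begin{align}\label{eq:ritz}
\Big\|A\sum_ka_kv_k\Big\|^2=\sum_{k=1}^T(N_k^2+Z_k^2+N_kZ_{k-1}+N_{k+1}Z_k)a_k^2-\sum_{k=0}^TN_{k+1}Z_k(a_{k+1}-a_k)^2 .
\end{align}
By \eqref{eq:exact}, $N_k^2-d$ and $Z_k^2-m$ are $\tO(\sqrt d)$. Also $O_k=(N_k^2-d)+4(Z_k^2-m)$. Expand the products in \eqref{eq:ritz} to first order in these deviations. After subtracting $\lambda_*$, the coefficients of $a_k^2$ have partial sums $\frac54\sum_kO_k+\tO(\sqrt d)$. The gradient coefficients are $(1+o(1))d/4$.

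Thus $\lambda_*$ minus \eqref{eq:ritz}, multiplied by $4\tau^2/d$, is a form of the type in Lemma~\ref{lem:ground}, with limit $V$. Let $\hat v_T$ maximize $\|Av\|$ over unit vectors in the span of $v_1,\dots,v_T$. Proposition~\ref{prop:diff}, Lemma~\ref{lem:ground} and \eqref{eq:riemann} give
\begin{align}\label{eq:ritzlimit}
(5d)^{1/3}\ip{\hat v_T}\vt^2\Rightarrow\Xi_t .
\end{align}

\medskip\noindent\textbf{Step 4: the approximation converges as $t\to\infty$.} Constants in this step do not depend on $t$. Continue the iteration for $m$ steps. Almost surely $v_1,\dots,v_m$ span the row space of $A$. In this basis $A^\top A$ is a tridiagonal matrix $J$, and $\|J\|\le Cd$ with probability tending to one. Let $e$ be its top eigenvector.

Choose sequences $\phi_1,\phi_2$ with $\phi_1^2+\phi_2^2=1$ and increments $O(1/T)$, such that $\phi_1=1$ on $[1,T/2]$ and $\phi_1=0$ beyond $T$. The equation $Je=\lambda_1e$ gives
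\begin{align}\label{eq:ims}
\sum_{i=1}^2\ip{\phi_ie}{(\lambda_1-J)\phi_ie}=\sum_{i=1}^2\sum_kJ_{k,k+1}e_ke_{k+1}\big(\phi_i(k+1)-\phi_i(k)\big)^2\le\frac{Cd^{1/3}}{t^2}.
\end{align}

Let $j=\lfloor T/2\rfloor-1$. On the span of the $v_k$ with $k\ge j+2$, the matrix $A$ agrees with $P_{j+1}^\perp AQ_j^\perp$. Given $\vt$ and the first $j$ steps, this is an $(m-j-1)\times(d-j)$ matrix with independent centered Gaussian rows. Their covariance is a Schur complement of $I+4\vt\vt^\top$. Indeed, each step reveals one row and then one column of the remaining rows. The conditional mean created by that column is a multiple of $z_k$, and $P_{k+1}^\perp$ removes it.

The Schur complement is the identity plus a nonnegative rank-one term of norm at most $4$. Monotonicity in the spike and Theorem~\ref{thm:BV} bound the squared norm of this block by $\lambda_*-cT+O_\P(d^{1/3})$. The limiting law of the last term does not depend on $t$. So, with probability tending to one as $d\to\infty$ and then $t\to\infty$, the term $i=2$ in \eqref{eq:ims} is at least $ctd^{1/3}\|\phi_2e\|^2$.

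Both terms on the left of \eqref{eq:ims} are nonnegative. On the event above we get $\|\phi_2e\|^2\le Ct^{-3}$. Using $\phi_1e$ as a test vector then gives $\|A\hat v_T\|^2\ge\lambda_1-Cd^{1/3}t^{-2}$. By Theorem~\ref{thm:BV}, $d^{-1/3}(\lambda_1-\lambda_2)$ has an almost surely positive limit in law. With a suitable choice of sign, $\|\hat v_T-\hat v\|\to0$ in probability in the iterated limit.

Given $A$ and $u_1$, the mean of $\ip{\hat v_T-\hat v}\vt^2$ is at most $\|\mathsf C\|\|\hat v_T-\hat v\|^2$. By Step 2, $d^{1/3}\|\mathsf C\|$ is tight. Hence $d^{1/6}\ip{\hat v_T-\hat v}\vt\to0$ in probability in the same limit. For every $K$, \eqref{eq:ritzlimit} now gives
\[
\liminf_{t\to\infty}\E\min(\Xi_t,K)\ge\liminf_{d\to\infty}\E\min\big((5d)^{1/3}\ip{\hat v}\vt^2,K\big).
\]
Let $K\to\infty$ and use the uniform integrability from Step 2.
\end{proof}

\section{Proofs for the posterior overlap}\label{app:overlap}

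The density of a standard Gaussian pair with correlation $R$, relative to an independent pair, is
\[
k_R(x,x')=\exp\Big(\ell(R)+\frac{2Rxx'-R^2(x^2+x'^2)}{2(1-R^2)}\Big).
\]
It satisfies
\begin{align}\label{eq:kbound}
k_R(x,x')\le\exp\big(\ell(R)+(x^2+x'^2)/4\big).
\end{align}
For a label $\nu$, let $\varphi_\nu(R)=\iint k_R\,d\nu\,d\nu$ and $D_\nu=\int x^2d\nu-1$. Labels are symmetric and supported in $[-\log d,\log d]$. Taylor expansion in $R$ therefore gives
\begin{align}\label{eq:phi}
\varphi_\nu(R)=1+\tfrac12D_\nu^2R^2+\tO(R^4),\qquad |R|\le d^{-1/7}.
\end{align}

\begin{lemma}\label{lem:scalar}
Fix $R_2<1$. There are $C,c>0$ such that the following hold for $0\le R\le R_2$.
\begin{enumerate}
\item Let $\varphi_y$ correspond to the uniform law on $\{\pm\sqrt y\}$, and let $y\sim\chi_1^2$. Then $\E\log\varphi_y(R)\le2\ell(R)-cR^4$.
\item Let $x,x'$ be independent $\N(0,5)$ variables. There is $s\in[0,CR^2]$ such that
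\[
\log\E\big[k_R(x,x')e^{-s(x^2+x'^2-10)}\big]\le16\ell(R)-cR^4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have
\[
\varphi_y(R)=\exp\Big(\ell(R)-\frac{yR^2}{1-R^2}\Big)\cosh\frac{yR}{1-R^2},\qquad \E\varphi_y(R)=\frac1{1-R^2}.
\]
With $U=(1-R^2)\varphi_y(R)$, it follows that $2\ell(R)-\E\log\varphi_y(R)=\E[U-1-\log U]$. The integrand is nonnegative. Restrict it to $y\le2$. The restricted expectation is continuous in $R$. It is positive for $R>0$, because $U$ is then a nonconstant analytic function of $y$. For small $R$ it is at least $cR^4$, because $U=1+((y-1)^2/2-1)R^2+O(R^4)$.

(2) Define $\rho\in[R,1)$ and $s$ by
\[
\frac\rho{1-\rho^2}=\frac{5R}{1-R^2},\qquad s=\frac{R(\rho-R)}{2(1-R^2)} .
\]
The tilted Gaussian law has variances $5$ and correlation $\rho$. The logarithm in the statement equals $g(R)=\ell(R)-\ell(\rho)+10s$. Differentiation gives
\[
(16\ell-g)'(R)=\frac{5(\rho-R)^2\big(\rho(1+R^2)+2R\big)}{(1-R^2)^2(1-\rho^2)}\ge cR^3 .
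\]
Integrate from $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Let $n_1$ be the number of Type I rows and $n_2$ the number of Type II rows that are present. Put $m=n_1+n_2\le0.6d$. A constant $R_2<1$ is chosen in Step 2. Outside an event of probability $d^{-10}$, the labels satisfy
\begin{gather}
2n_1+16n_2=d+O(d^{2/3}),\qquad \Tr D^2=d+O(d^{2/3}),\qquad \Tr D^3=(4+o(1))d,\label{eq:labels}\\
\sum_{\text{Type I}}\log\varphi_{\nu_i}(R)\le n_1\big(2\ell(R)-cR^4\big)+\tO(\sqrt d)R^2+1\qquad(|R|\le R_2).\label{eq:labels2}
\end{gather}
These follow from Hoeffding's inequality and Lemma~\ref{lem:scalar}. For \eqref{eq:labels2}, use a polynomial grid in $R$. The function $R^{-2}\log\varphi_y(R)$ and its derivative are $\tO(1)$ for $\sqrt y\le\log d$. The truncation and a small enough $\iota$ contribute at most the term $1$. On the exceptional event, set $\Pi_{\rm g}=0$. From now on, fix labels satisfying \eqref{eq:labels} and \eqref{eq:labels2}.

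\medskip\noindent\textbf{Step 1: the truncation.} Put $R_1=d^{-1/6}\log d$. For each scale $r=2^jR_0\le R_1$ with $j\geq0$, define
\[
T_r=\lceil d^{-1/3+\alpha/2}r^{-2}\rceil,\qquad S_r=dT_rr^4 .
\]
Then
\begin{align}\label{eq:scales}
T_rr\le2d^{-\alpha/2},\qquad d^{2\alpha}\le d^{2/3+\alpha/2}r^2\le S_r\le dr^3 .
\end{align}
Let $\omega(\vt,A)$ be the indicator of the following two conditions, in which $\eta=A\vt$.
\begin{itemize}
\item[(a)] $\|\eta\|^2\le4d$, \ $4.9d\le\|D\eta\|^2\le5.1d$, \ and $\sum_{\text{Type II}}(\eta_i^2-5)\le\sqrt d\log d$.
\item[(b)] Run \eqref{eq:amp} on the restriction of $A$ to $\vt^\perp$, with $u_1=D\eta/\|D\eta\|$. For every scale $r$,
\[
\sum_{k\le T_r}\big(N_k^2-(d-k)\big)\le dT_rr^2 .
\]
\end{itemize}
When $\vt$ is the signal, (a) fails with probability $O(d^{-10})$, by \eqref{eq:labels} and Bernstein's inequality. The restriction of $A$ to $\vt^\perp$ is then standard Gaussian and independent of $\eta$. By Lemma~\ref{lem:coupling} in dimension $d-1$, the $N_k^2$ are independent chi-square variables on $d-k$ degrees of freedom. So (b) fails at scale $r$ with probability at most $e^{-cS_r}$.

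Let $\pi$ be the uniform prior and $\Q$ the standard Gaussian law of $A$. Let $L_\vt$ be the density of the data given $\vt$ with respect to $\Q$, and put $L=\int L_\vt\,\pi(d\vt)$. Define
\[
\Pi_{\rm g}(d\vt)=\mathbf 1\{L\ge d^{-10}\}\,\omega(\vt,A)\,\frac{L_\vt}L\,\pi(d\vt).
\]
Since $\P(L<d^{-10})=\E_\Q[L\,\mathbf 1\{L<d^{-10}\}]\le d^{-10}$, the rest of the posterior has expected mass at most $d^{-9}$.

Under $\pi\otimes\pi$, the overlap has density at most $C\sqrt d\,e^{-(d-3)\ell(R)}$. The left side of \eqref{eq:overlap}, given the labels, is therefore at most
\begin{align}\label{eq:I}
Cd^{11}\int_{|R|>R_0}I(R)\,dR,\qquad I(R)=e^{-(d-4)\ell(R)}\,\E_\Q\big[\omega(\vt,A)\omega(\vt',A)L_\vt L_{\vt'}\big].
\end{align}
Under the measure $L_\vt L_{\vt'}\,d\Q$, the pairs $(\eta_i,\eta_i')=((A\vt)_i,(A\vt')_i)$ have the unnormalized product law
\begin{align}\label{eq:two}
\prod_ik_R(\eta_i,\eta_i')\,\nu_i(d\eta_i)\,\nu_i(d\eta_i') .
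\end{align}
On $\{\vt,\vt'\}^\perp$, the matrix remains standard Gaussian and independent of these pairs. By symmetry we may take $R>0$. It suffices to prove $I(R)\le\exp(-cd^{2\alpha})$ for $R>R_0$.

\medskip\noindent\textbf{Step 2: overlaps near one.} By \eqref{eq:kbound} and (a), $I(R)\le\exp(-(d-4-m)\ell(R)+2d)$. Choose $R_2$ with $\ell(R_2)=10$. Then $I(R)\le e^{-d}$ for $R\ge R_2$.

\medskip\noindent\textbf{Step 3: $R_1\le R\le R_2$.} Take $s$ from Lemma~\ref{lem:scalar}. By (a),
\[
\omega(\vt,A)\omega(\vt',A)\le\exp\Big(2s\sqrt d\log d-s\sum_{\text{Type II}}(\eta_i^2+\eta_i'^2-10)\Big).
\]
The density of a Type II label is at most $1+d^{-10}$ times that of $\N(0,5)$. Integrate against \eqref{eq:two}, and use Lemma~\ref{lem:scalar} and \eqref{eq:labels2}. Since $m\ge d/17$ by \eqref{eq:labels},
\begin{align*}
\log I(R)&\le(2n_1+16n_2-d+4)\ell(R)-cmR^4+\tO(\sqrt d)R^2+2\\
&\le Cd^{2/3}R^2-cdR^4\le-d^{1/3}.
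\end{align*}

\medskip\noindent\textbf{Step 4: $R_0<R<R_1$.} Let $\P_2$ be the normalization of $L_\vt L_{\vt'}\,d\Q$. Its normalizing constant is $\prod_i\varphi_{\nu_i}(R)$. By \eqref{eq:phi}, \eqref{eq:labels} and $dR^4\le d^{2/3}R^2\log^2d$,
\begin{align}\label{eq:I2}
I(R)\le\exp\big(\tO(d^{2/3}R^2)\big)\,\P_2\big(\omega(\vt,A)=1\big).
\end{align}
Choose the scale $r$ with $r\le R<2r$, and write $T=T_r$ and $S=S_r$. Condition on any $\eta$ satisfying (a). The restriction of $A$ to $\vt^\perp$ has the form \eqref{eq:planted} in dimension $d-1$. Its planted direction is $(\vt'-R\vt)/\sqrt{1-R^2}$, and its planted column is
\[
\xi=\frac{\eta'-R\eta}{\sqrt{1-R^2}} .
\]
The coordinates of $\xi$ are independent and $\tO(1)$. On the supports of the labels, $k_R(x,x')=1+Rxx'+\tO(R^2)$. Since each $\nu_i$ is symmetric, this gives
\[
\E_2[\xi_i\mid\eta]=RD_i\eta_i+\tO(R^2),\qquad \E_2[\xi_i^2\mid\eta]=1+D_i+\tO(R^2).
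\]
By Hoeffding's inequality, except with probability $e^{-S}$,
\begin{gather*}
\ip\xi{u_1}=R\|D\eta\|+\tO(\sqrt d\,r^2+\sqrt S),\qquad \ip{D\xi}{u_1}=\tO(\sqrt d\,r),\\
\ip\xi{D\xi}=\Tr(D+D^2)+\tO(dr).
\end{gather*}
On this event, Lemma~\ref{lem:step} applies with $\bar b=5r$. Outside a further event of probability $O(e^{-S})$, all $\chi_k^2$ with $k\le T$ equal $(1+o(1))d$, and $2.2r\le b_1\le4.6r$. By \eqref{eq:scales}, the right side of \eqref{eq:persist} is $\tO(Tr^2)=o(r)$. Induction on $k$ shows that $2r\le b_k\le5r$ for all $k\le T$. In particular $\mu_T=o(1)$.

By \eqref{eq:exact}, on the same event,
\[
\sum_{k\le T}\big(N_k^2-(d-k)\big)\ge\sum_{k\le T}\big(\chi_k^2-\E\chi_k^2\big)+3dTr^2 .
\]
Condition (b) forces the centered sum to be at most $-2dTr^2$. This has probability at most $e^{-cS}$. Hence $\P_2(\omega(\vt,A)=1)\le Ce^{-cS}$. By \eqref{eq:scales}, $S$ exceeds the exponent in \eqref{eq:I2} by a factor tending to infinity. Thus $I(R)\le e^{-cS}\le\exp(-cd^{2\alpha})$, which completes the proof.
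\end{proof}

\section{Proofs for the exchange of rows}\label{app:swap}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Take $\alpha=1/100$ in Proposition~\ref{prop:overlap}.

\medskip\noindent\textbf{Step 1: reduction to hybrid models.} The truncations at $\log d$ change the joint law of signal and data by $O(d^{-9})$ in total variation. They change the optimal accuracy by at most the same amount. At fixed $d$, the Type I model converges weakly to truncated phase retrieval as $\iota\to0$. The optimal accuracy is the supremum of $\E\ip{\hat\theta}\vt^2$ over continuous estimators with values in the unit ball, so it is lower semicontinuous under weak convergence. It therefore suffices to compare the model with $n$ rows of Type I to the model with $n$ rows of Type II, uniformly for small $\iota$.

\medskip\noindent\textbf{Step 2: a smooth norm.} Let $p=\lceil\log^2d\rceil$. On symmetric matrices of size $d+1$, define
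\[
\Psi(H)=(\Tr H^{2p})^{1/(2p)},\qquad \Phi(\vt)=\diag\Big(\frac1{\log d},\ d^{1/3}\vt\vt^\top\Big).
\]
For a hybrid model, put $\mathcal J=\E\,\Psi(\E[\Phi(\vt)\mid\text{data}])$. Then
\begin{align}\label{eq:J}
d^{1/3}\E\|\mathsf C\|\le\mathcal J\le\frac1{\log d}+d^{1/(2p)}d^{1/3}\E\|\mathsf C\| .
\end{align}
The function $\Psi$ is a norm dominated by $\|\cdot\|_F$. By H\"older's inequality for Schatten norms, the $j$th derivative of $\Tr H^{2p}$ has norm at most $(2p)^j\Psi(H)^{2p-j}$. By the chain rule, the derivatives of $\Psi$ of orders one to four are $\tO(1)$ wherever $\Psi\ge1/(4\log d)$. Here derivatives are measured in the Frobenius norm.

Consequently, if $\Psi(H)\ge1/(2\log d)$, then for \emph{all} symmetric $U,U'$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\Psi(H+U+U')={}&\sum_{j=0}^3\frac1{j!}\nabla^j\Psi(H)[U^{\otimes j}]+\nabla\Psi(H)[U']+\nabla^2\Psi(H)[U,U']\\
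&+\tO\big(\|U\|_F^4+\|U'\|_F^2\big).
\end{aligned}
\end{equation}
If both norms are at most $1/(8\log d)$, this is Taylor's theorem. Otherwise $\|U\|_F^4+\|U'\|_F^2\ge(8\log d)^{-4}$. The error term then dominates each displayed derivative term of positive order. It also dominates $|\Psi(H+U+U')-\Psi(H)|$, because $\Psi$ is $1$-Lipschitz.

\medskip\noindent\textbf{Step 3: one exchange.} Consider two hybrid models that differ in the type of one row. Let $\Pi=\Pi_{\rm g}+\Pi_{\rm b}$ be the posterior given the other $n-1$ rows, decomposed as in Proposition~\ref{prop:overlap}. Let $\nu$ be the label of the remaining row, which is independent of $\Pi$. Let $q_\nu$ be its density with respect to $\N(0,1)$, with $q_\nu=1$ for an absent row. Bayes' formula and the homogeneity of $\Psi$ give
\[
\mathcal J=\E\,\Psi\Big(\int\Phi(\vt)\,q_\nu(\ip x\vt)\,\Pi(d\vt)\Big),
\]
where $x\sim\N(0,I_d)$ is independent of $(\nu,\Pi)$.

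We have $\Psi(\Phi)\le2d^{1/3}$ and $\E_xq_\nu(\ip x\vt)=1$. So replacing $\Pi$ by $\Pi_{\rm g}$ changes $\mathcal J$ by $O(d^{-8})$. At the same cost we may discard the event that $\Pi_{\rm g}$ has mass below $1/2$.

The density $q_\nu$ is bounded and even. Its Hermite expansion is
\[
q_\nu(z)=1+\tfrac12D_\nu(z^2-1)+\tilde q_\nu(z),
\]
where $\tilde q_\nu$ contains only degrees four and higher. The argument of $\Psi$ is accordingly $H+D_\nu Z+U'$, where
\[
H=\int\Phi\,d\Pi_{\rm g},\qquad Z=\frac12\int\Phi(\vt)\big(\ip x\vt^2-1\big)\,d\Pi_{\rm g},\qquad U'=\int\Phi(\vt)\,\tilde q_\nu(\ip x\vt)\,d\Pi_{\rm g}.
\]
Here $\Psi(H)\ge1/(2\log d)$, and neither $H$ nor $Z$ depends on $\nu$.

Apply \eqref{eq:taylor} with $U=D_\nu Z$ and average over $x$. The two linear terms and the mixed term vanish, by orthogonality of Hermite polynomials of different degrees. What remains is
\[
\Psi(H)+\frac{D_\nu^2}2\E_x\nabla^2\Psi(H)[Z^{\otimes2}]+\frac{D_\nu^3}6\E_x\nabla^3\Psi(H)[Z^{\otimes3}]+\tO\big(\E_x\|Z\|_F^4+\E_x\|U'\|_F^2\big).
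\]
Since $\E_x\|Z\|_F^3\le Cd$, \eqref{eq:match} shows that the first three terms have the same mean for both types, up to $O(d^{-8})$.

It remains to bound the error. Put $K(R)=\Tr(\Phi(\vt)\Phi(\vt'))=(\log d)^{-2}+d^{2/3}R^2$. Gaussian hypercontractivity and the Cauchy--Schwarz inequality give
\[
\E_x\|Z\|_F^4\le C\big(\E_x\|Z\|_F^2\big)^2\le C\iint K(R)^2R^4\,d\Pi_{\rm g}\,d\Pi_{\rm g}.
\]
By Hermite orthogonality,
\[
\E_x\|U'\|_F^2=\iint K(R)\Big(\varphi_\nu(R)-1-\tfrac12D_\nu^2R^2\Big)\,d\Pi_{\rm g}\,d\Pi_{\rm g}.
\]
For $|R|\le R_0$, both integrands are $\tO(d^{-4/3+8\alpha})$, by \eqref{eq:phi}. For $|R|>R_0$, they are at most $\exp(\ell(R)+C\log^2d)$, by \eqref{eq:kbound}. That region has negligible expectation by \eqref{eq:overlap}. One exchange therefore changes $\mathcal J$ by $\tO(d^{-4/3+8\alpha})$.

\medskip\noindent\textbf{Step 4: summation.} After $n$ exchanges, the total change in $\mathcal J$ is $\tO(d^{-1/3+8\alpha})=o(1)$. Up to truncation, the final model consists of a binomial number of samples from $\N(0,I+4\vt\vt^\top)$. Apply the first inequality of \eqref{eq:J} to the Type I model and the second to the Type II model. Since $d^{1/(2p)}\to1$, the proposition follows.
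\end{proof}

\end{document}
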